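# When ExtraPAGE Sees Monotonicity: The Exact Price of Bias in Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear convergence proofs for extragradient methods usually apply monotonicity only between the current point and the solution. They therefore give the same rate for strongly monotone and for quasi-strongly monotone operators. We ask whether ExtraPAGE, which runs on a biased recursive estimator, can tell these classes apart. It can. We determine its critical stepsize on both classes, up to absolute constants, for every refresh probability $p\le 1/2$, batch size and level of data similarity. On strongly monotone problems the bias is free: the threshold equals that of the unbiased SVRG estimator in the same scheme. On quasi-strongly monotone problems it can be $\sqrt p$ times as large. For $n$ components, the known factor $n^{3/2}$ in the complexity improves to a tight $\Theta(n)$. With the best batch size it becomes $\Theta(n^{2/3})$ on the first class and $\Theta(n^{3/4})$ on the second. The reason is that the bias acts only through the unpredictable part of the trajectory, which monotonicity keeps small.

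## 1 INTRODUCTION

Let $\mathcal Z\subseteq\mathbb R^d$ be closed and convex, and let $n\ge2$. A finite-sum variational inequality (VI) asks for $z^*\in\mathcal Z$ such that

$$\langle F(z^*),z-z^*\rangle\ge0\quad\text{for all }z\in\mathcal Z,\qquad F=\frac1n\sum_{i=1}^nF_i. \tag{1}$$

Two kinds of operators will be compared.

**Example 1 (Bilinear games).** The game $\min_x\max_y\ \frac\mu2x^2+cxy-\frac\mu2y^2$ has the operator $F(x,y)=(\mu x+cy,\ \mu y-cx)$. It is strongly monotone between any two points.

**Example 2 (Tangent fields).** Let $F(z)=\mu z+T(z)$, where $T$ is Lipschitz and $\langle T(z),z\rangle=0$. This operator is strongly monotone relative to the solution $z^*=0$. Between other pairs of points it need not be monotone.

The standard analysis of ExtraGradient treats these examples identically. So does the analysis of ExtraPAGE by Molodtsov et al. [2025]. That method combines a single-call extragradient step with the PAGE estimator [Li et al., 2021], and its authors prove the complexity $\mathcal O(n^{3/2}\frac L\mu\log\frac1\varepsilon)$. Since the estimator $G^t$ is biased, their Lyapunov function contains the term

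$$\big\langle F(z^{t+1/2})-G^t,\ z^{t+1/2}-z^*\big\rangle, \tag{2}$$

to which they attribute a factor $\sqrt n$.

Term (2) is a correlation between the error and the iterate. It depends on how the trajectory responds to a perturbation, and hence on how $F$ behaves between nearby points far from $z^*$. This suggests our question: *does the price of the bias depend on monotonicity away from the solution?*

### BRIEF LITERATURE REVIEW

• **Extragradient methods.** The two-step scheme is due to Korpelevich [1976] and its single-call form to Popov [1980]; see also Hsieh et al. [2019]. Guarantees with unbiased noise were extended to quasi-strongly monotone operators by Loizou et al. [2021], Gorbunov et al. [2022] and Choudhury et al. [2023].

• **Unbiased variance reduction.** Alacaoglu et al. [2021] inserted SVRG into a reflected scheme. With mini-batches, such schemes have the factor $n^{2/3}$ [Tran-Dinh, 2024]. Pulling the iterate toward a stored reference point gives the factor $\sqrt n$ [Alacaoglu and Malitsky, 2022], which matches the oracle lower bounds [Han et al., 2024].

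• **Recursive estimators.** SARAH [Nguyen et al., 2017] and PAGE have been analyzed for cocoercive operators [Beznosikov and Gasnikov, 2023, Cai et al., 2024]. Zhou [2026] uses recursive differences between the stages of a regularization scheme. Besides Molodtsov et al. [2025], the closest work is Tran-Dinh and Nguyen-Trung [2026]. For a reflected scheme under a weak Minty condition, they obtain the residual complexity $\mathcal O(n^{2/3}\varepsilon^{-2})$ with unbiased estimators and $\mathcal O(n^{3/4}\varepsilon^{-2})$ with SARAH. These are upper bounds, under an assumption that covers both examples above.

### CONTRIBUTIONS

- *Bias is free under monotonicity.* ExtraPAGE has the same critical stepsize as its unbiased counterpart, up to constants, including for nonlinear and constrained problems. This gives the factor $n^{2/3}$ in place of $n^{3/2}$ and $n^{3/4}$.
- *Bias is costly without monotonicity.* We find the critical stepsize for quasi-strongly monotone operators, logarithms included. The best possible factor is $n^{3/4}$.
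- *Matching divergence results.* Above each threshold we construct a problem on which the mean squared error grows exponentially.

**Table 1.** The factor multiplying $\frac L\mu\log\frac1\varepsilon$ in the oracle complexity, without data similarity.

| Estimator and class | One sample | Best batch size |
|---|---|---|
| PAGE [Molodtsov et al., 2025] | $\mathcal O(n^{3/2})$ | – |
| PAGE, strongly monotone | $\Theta(n)$ | $\Theta(n^{2/3})$ |
| PAGE, quasi-strongly monotone | $\Theta(n)$ | $\Theta(n^{3/4})$ |
| SVRG in the same scheme, either class | $\Theta(n)$ | $\Theta(n^{2/3})$ |

### SETUP

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\Pi$ for the projection onto $\mathcal Z$. For a random vector, $\|X\|_k=(\mathbb E\|X\|^k)^{1/k}$. We identify $\mathbb C^k$ with $\mathbb R^{2k}$, so all inner products are real. Problem (1) is assumed to have a solution $z^*$.

**Assumption 1 (Lipschitzness).** *There are constants $0<\delta\le L$ such that, for all $x,y\in\mathcal Z$ and a uniform index $i$,*

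$$\mathbb E_i\|F_i(x)-F_i(y)\|^2\le L^2\|x-y\|^2,\qquad \mathbb E_i\|(F_i-F)(x)-(F_i-F)(y)\|^2\le\delta^2\|x-y\|^2 .$$

The first inequality implies the second with $\delta=L$. A smaller $\delta$ describes similar components.

**Assumption 2 (Monotonicity conditions).** *For some $0<\mu\le L$, one of the following holds for all $x,y\in\mathcal Z$.*

*(a) Strong monotonicity:* $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$.

*(b) Quasi-strong monotonicity:* $\langle F(x),x-z^*\rangle\ge\mu\|x-z^*\|^2$.

By (1), condition (a) implies (b).

## 2 ALGORITHM AND CONVERGENCE ANALYSIS

We write $x^t$ for the extrapolated point $z^{t+1/2}$. For a list $S$ of $b$ indices, let $F_S=\frac1b\sum_{i\in S}F_i$. The method of Molodtsov et al. [2025] is the case $b=1$, $\mathcal Z=\mathbb R^d$ of Algorithm 1.

> **Algorithm 1** ExtraPAGE
>
> **Input:** $x^{-1}=z^0\in\mathcal Z$ and $G^{-1}=F(z^0)$
>
> **Parameters:** stepsize $\gamma>0$, probability $p\in(0,\frac12]$, batch size $b\ge1$
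>
> **For** $t=0,1,\dots,T-1$:
> 1. $x^t=\Pi(z^t-\gamma G^{t-1})$.
> 2. Draw a list $S_t$ of $b$ independent uniform indices.
> 3. With probability $p$ set $G^t=F(x^t)$. Otherwise set $G^t=G^{t-1}+F_{S_t}(x^t)-F_{S_t}(x^{t-1})$.
> 4. $z^{t+1}=\Pi(z^t-\gamma G^t)$.
>
> **Output:** $z^T$

Throughout, $q=1-p$, $\ell=\log\frac1p$ and $h=\gamma L$. The *effective batch size* is $B=bL^2/\delta^2\ge1$. The two thresholds are

$$\Gamma_{\rm mon}=p\sqrt B,\qquad \Gamma_{\rm qua}=\frac{p\,\ell}{\log\big(1+\ell/\sqrt{pB}\big)}. \tag{3}$$

The second satisfies (see Appendix A)

$$\max\{p,\ p^{3/2}\sqrt B\}\le\Gamma_{\rm qua}\le p\ell+p^{3/2}\sqrt B. \tag{4}$$

Let $e^t=G^t-F(x^t)$. Let $\mathbb E_s$ denote expectation conditional on iterations $0,\dots,s$, with $\mathbb E_s=\mathbb E$ for $s<0$. We track

$$v_t=\|x^t-x^{t-1}\|_2,\qquad \epsilon_t=\gamma\|e^t\|_2,\qquad g_t=\gamma\|G^t-G^{t-1}\|_2 .$$

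The error has mean zero and persists for about $1/p$ steps. Only the part of $x^t$ that was unknown when an error arose can correlate with it. Controlling (2) therefore amounts to forecasting the trajectory.

**Lemma 1 (Forecast error).** *Let Assumption 1 hold and $-1\le s<t$. With sums over $j=s+1,\dots,t$, the quantity $\|x^t-\mathbb E_sx^t\|_2$ is at most*

*(a)* $\sum v_j$;

*(b)* $2e^{2h(t-s)}\sum\epsilon_j$;

*(c)* $2\big(\sum g_j^2\big)^{1/2}+2\sum\epsilon_j$, *if $F$ is monotone.*

Part (c) is the main new step. We obtain it by applying the descent inequality a second time, with the forecast $\mathbb E_sx^j$ in place of the solution. This is the only place where full monotonicity is used.

**Theorem 1.** *Under Assumptions 1 and 2(a), if $\gamma L\le\min\{\frac1{16},\frac{\Gamma_{\rm mon}}{32}\}$, then*

$$\mathbb E\|z^T-z^*\|^2\le\big(1+\min\{\gamma\mu,p/4\}\big)^{-T}\|z^0-z^*\|^2. \tag{5}$$

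**Theorem 2.** *Under Assumptions 1 and 2(b), estimate (5) holds if $\gamma L\le\min\{\frac1{16},\frac{\Gamma_{\rm qua}}{400}\}$.*

Both restrictions are necessary up to constants. We say that the method *diverges* if $\limsup_t(\mathbb E\|z^t-z^*\|^2)^{1/t}>1$. In the next two theorems, $n,L,\delta,p,b$ are arbitrary.

**Theorem 3.** *If $\gamma L\ge\min\{1,13\,\Gamma_{\rm mon}\}$, then Algorithm 1 diverges on an unconstrained linear problem in $\mathbb R^2$ that satisfies Assumptions 1 and 2(a) for some $\mu>0$.*

**Theorem 4.** *If $\gamma L\ge\min\{1,1300\,\Gamma_{\rm qua}\}$, then Algorithm 1 diverges on an unconstrained problem of dimension $\mathcal O(\log\frac1p)$ that satisfies Assumptions 1 and 2(b) for some $\mu>0$.*

Call $(\gamma,p,b)$ *valid* for a class if it gives mean-square convergence on every problem of that class, whatever $\mu>0$ is. The *critical stepsize* is the supremum of the valid $\gamma$. By Theorems 1–4 it is $\Theta(\min\{1,\Gamma_{\rm mon}\}/L)$ for class (a) and $\Theta(\min\{1,\Gamma_{\rm qua}\}/L)$ for class (b).

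To show that the bias causes this gap, we replace Step 3 by loopless SVRG [Kovalev et al., 2020]. Starting from $\omega^{-1}=z^0$, let $\omega^t=x^t$ with probability $p$ and $\omega^t=\omega^{t-1}$ otherwise, and set

$$G^t=F(\omega^t)+F_{S_t}(x^t)-F_{S_t}(\omega^t). \tag{6}$$

**Proposition 1.** *With estimator (6), estimate (5) holds on both classes if $\gamma L\le\min\{\frac1{16},\frac{\Gamma_{\rm mon}}{64}\}$, and Theorem 3 remains true.*

The convergence half of Proposition 1 is a routine variant of the unbiased analyses cited above.

**Corollary 1.** *Let $\varepsilon\le\frac12$. With suitable valid parameters, Algorithm 1 reaches $\mathbb E\|z^T-z^*\|^2\le\varepsilon\|z^0-z^*\|^2$ after $\mathcal O\big((n+\mathcal L/\mu)\log\frac1\varepsilon\big)$ expected oracle calls, where*

$$\mathcal L=\begin{cases}L+n\delta&\text{for class (a) with }b=1,\\ L+n^{2/3}L^{1/3}\delta^{2/3}&\text{for class (a) with any }b\text{ allowed},\\ L+n^{3/4}L^{1/2}\delta^{1/2}&\text{for class (b) with any }b\text{ allowed}.\end{cases}$$

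*In each case, for $\mu\le L/2$, every valid choice needs $\Omega(\frac{\mathcal L}\mu\log\frac1\varepsilon)$ expected calls on some problem. When $\delta=L$, the first line also holds for class (b).*

**Remark 1.** The separation does not require mini-batches. Take the original parameters $b=1$, $p=1/n$, and similar data with $\delta=L/n$. The critical stepsize is $\Theta(1/L)$ on class (a) and $\Theta(1/(L\sqrt n))$ on class (b).

**Remark 2.** The proof of Theorem 1 also covers monotone operators ($\mu=0$). For $\mathcal Z=\mathbb R^d$ it gives $\min_t\mathbb E\|F(x^t)\|^2\le\varepsilon^2$ within $\mathcal O(n+n^{2/3}L^2\|z^0-z^*\|^2\varepsilon^{-2})$ expected calls. Thus $n^{3/4}$ improves to $n^{2/3}$ for the residual criterion as well.

## 3 HARD INSTANCES

If $h\ge1$, the problem $F_i(z)=Lz$ already gives divergence (Appendix B.4). Assume now that $h<1$. Fix reals $\sigma_1,\dots,\sigma_n$ with mean $0$ and mean square $\delta^2/L^2$, and define

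$$\mathsf s(w)=\frac{1-w}{w(2-w)} .$$

### 3.1 BILINEAR SADDLE POINT PROBLEM

For Theorem 3 we use Example 1, written on $\mathbb C$:

$$\gamma F_i(z)=\Big(a+\mathrm i\,\frac{h\sigma_i}{\sqrt2}\Big)z,\qquad a=\frac{\theta^2}2-\mathrm i\theta,\qquad\theta=\frac h{13\sqrt B}. \tag{7}$$

The rotation is slow, so the extrapolation step provides little damping and the accumulated error outweighs it.

### 3.2 A TANGENT FIELD THAT AMPLIFIES THE ERROR

The instance for Theorem 4 has three parts. A *rotor* $\xi\in\mathbb C$ keeps moving and so keeps generating estimator error. An *amplifier* $y\in\mathbb C^{m+1}$ magnifies this error before the next refresh erases it. It is a stable non-normal chain, a classical source of transient growth [Trefethen and Embree, 2005]. A *reservoir* $r\in\mathbb R$ collects the energy released by the amplifier and pays for the rotor. Lemma 1(c) rules out such amplification for monotone operators.

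Suppose $1300\,\Gamma_{\rm qua}\le h<1$. By (4), $K:=h/p\ge1300$ and $p<1/1300$. Put

$$\alpha=h/100\ge13p,\qquad \zeta=e^{-300\ell/K}\ge\sqrt p .$$

Since $\zeta/(18p)\ge2$, there is an integer $1\le m\le\frac32\ell$ with

$$\frac\zeta{36p}<J:=2^m\le\frac\zeta{18p}. \tag{8}$$

Let $A$ be the lower bidiagonal matrix of order $m+1$ with diagonal $(\alpha,\dots,\alpha,p)$ and subdiagonal entries $-2\alpha$. Let $u$ be the sum of the first and last basis vectors. For a large integer $N$, set

$$\nu=1/N,\qquad\lambda=e^{\nu+\mathrm ip},\qquad a=-\mathsf s(1/\lambda),\qquad M=\operatorname{diag}(a,A)-\nu I .$$

Write $Y=(\xi,y)$, $z=(Y,r)$ and $Q(Y)=\langle MY,Y\rangle$. The instance is

$$\gamma F(z)=\nu z+\psi(z)\Big(MY,\,-\frac{Q(Y)}r\Big),\qquad\gamma F_i(z)=\gamma F(z)+\frac{h\sigma_i}2\,(0,\ \xi u,\ 0). \tag{9}$$

Here $\psi(z)=\min\{1,(2-\|Y\|/r)_+\}$ for $r>0$, and the term containing $\psi$ is zero for $r\le0$. That term is orthogonal to $z$. Hence (9) is a case of Example 2, with $\mu=\nu/\gamma$.

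## 4 DISCUSSION

The price of the bias in ExtraPAGE depends on a property of the operator that the usual analysis discards. On linear strongly monotone problems, and on all nonlinear ones, the price is a constant factor. Under quasi-strong monotonicity alone it can be polynomial.

Corollary 1 also settles the optimality question raised by Molodtsov et al. [2025]. For $\delta=L$, no valid choice of parameters reaches the factor $\sqrt n$ of reference-point methods.

Our lower bounds concern constant stepsizes chosen without knowledge of $\mu$, and the constants are not optimized. We do not know whether the instance of Theorem 4 can be realized in a fixed dimension or as the operator of a saddle point problem.

# Supplementary Material

## A GENERAL INEQUALITIES

**Projection.** The map $\Pi$ is nonexpansive. For $z^+=\Pi(z-y)$ and $u\in\mathcal Z$,

$$\|z^+-u\|^2\le\|z-u\|^2-2\langle y,z^+-u\rangle-\|z^+-z\|^2. \tag{Proj}$$

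**Weighted norms.** Fix $T$ and let $\rho=1+\min\{\gamma\mu,p/4\}\le9/8$. For a nonnegative sequence $(a_t)$, extended by zero to $t<0$, put $[a]^2=\sum_{t=0}^{T-1}\rho^ta_t^2$. A delay by $j$ steps multiplies this norm by at most $\rho^{j/2}$. Hence

$$\Big[\sum_{j=0}^{m-1}a_{\cdot-j}\Big]\le m\rho^{m/2}[a],\qquad\Big[\Big(\sum_{j=0}^{m-1}a_{\cdot-j}^2\Big)^{1/2}\Big]\le\sqrt m\,\rho^{m/2}[a]. \tag{Win}$$

**The threshold $\Gamma_{\rm qua}$.** For $y\ge0$ we have $\frac y{1+y}\le\log(1+y)\le y$ and $ye^{y/2}\le e^y-1\le ye^y$. The first pair gives $p^{3/2}\sqrt B\le\Gamma_{\rm qua}\le p\ell+p^{3/2}\sqrt B$. The second gives $1+\ell/\sqrt{pB}\le1+\ell e^{\ell/2}\le e^\ell$, so $\Gamma_{\rm qua}\ge p$. This proves (4).

Define

$$K=h/p,\qquad\Xi=K/\sqrt{pB},\qquad\varkappa=\ell/K,\qquad c_*=h/\Gamma_{\rm qua}.$$

By (3), $\Xi=(e^{c_*\varkappa}-1)/\varkappa$. Therefore

$$c_*e^{c_*\varkappa/2}\le\Xi\le c_*e^{c_*\varkappa}. \tag{Exp}$$

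**Unconstrained dynamics.** If $\mathcal Z=\mathbb R^d$, then for $t\ge0$

$$x^{t+1}=x^t-\gamma(2G^t-G^{t-1})=2z^{t+1}-z^t. \tag{Rec}$$

Suppose that $\gamma G^t=Cx^t+\eta^t$ for a matrix $C$. In terms of generating functions in $w$, the response of $x$ to $\eta$ is $-(\mathsf s(w)I+C)^{-1}$. An eigenvalue $c$ of $C$ contributes the characteristic polynomial

$$\mathsf p_c(\lambda)=\lambda^2-(1-2c)\lambda-c.$$

For $0<c\le\frac16$, its signs at $-1,0,1$ show that both roots lie in $(-1,1)$.

Finally, $1/\mathsf s(w)=\frac1{1-w}-(1-w)$. So for $w=e^{\mathrm i\varphi}$ and $0<c\le\frac16$,

$$\operatorname{Re}\mathsf s=\big(\cos\varphi-\tfrac12\big)|\mathsf s|^2\le\tfrac12|\mathsf s|^2,\qquad|\mathsf s+c|^2\ge c^2+\tfrac12|\mathsf s|^2,\qquad|\mathsf s|\le|1-w|. \tag{Circ}$$

## B PROOFS

Let $\chi_t=0$ if iteration $t$ is a refresh and $\chi_t=1$ otherwise. Put $d_t=\|x^t-z^t\|_2$, $\beta=h/\sqrt B$ and $V=[v]$. Note that $z^t$ and $x^t$ are determined by iterations $0,\dots,t-1$.

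### B.1 Descent and forecast error

The following inequality is standard for Popov's scheme.

**Lemma 2 (Descent lemma).** *On every trajectory and for every $u\in\mathcal Z$,*

$$\|z^{t+1}-u\|^2\le\|z^t-u\|^2-2\gamma\langle G^t,x^t-u\rangle-\|x^t-z^t\|^2+\gamma^2\|G^t-G^{t-1}\|^2 .$$

*Moreover, $\|z^{t+1}-x^t\|_2\le g_t$.*

*Proof.* Apply (Proj) to $z^{t+1}$ with comparator $u$, and to $x^t$ with comparator $z^{t+1}$. The sum of these inequalities is the claimed one with its last term replaced by

$$2\gamma\langle G^t-G^{t-1},x^t-z^{t+1}\rangle-\|x^t-z^{t+1}\|^2.$$

Young's inequality bounds this by $\gamma^2\|G^t-G^{t-1}\|^2$. The second claim follows from nonexpansiveness. ∎

*Proof of Lemma 1.* Among all functions of iterations $0,\dots,s$, the conditional mean is closest to $x^t$ in $\|\cdot\|_2$.

**(a)** Use $x^s$ as the forecast.

**(b)** Use the exact continuation of the method. Start from $\bar z^{s+1}=z^{s+1}$ and $\bar G^s=G^s$, and run Steps 1 and 4 with $\bar G^j=F(\bar x^j)$ for $j>s$. Let $X_j=\|x^j-\bar x^j\|_2$. For $j>s$ we have $\gamma\|G^j-\bar G^j\|_2\le hX_j+\epsilon_j$. Nonexpansiveness then gives

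$$X_j\le2\sum_{i=s+1}^{j-1}(hX_i+\epsilon_i).$$

The discrete Grönwall inequality yields $X_t\le2(1+2h)^{t-s}\sum\epsilon_j$.

**(c)** Let $w_j=\|z^j-\mathbb E_sz^j\|_2$ and $y_j=\|x^j-\mathbb E_sx^j\|_2$, so that $w_{s+1}=0$. Apply Lemma 2 at time $j>s$ with $u=\mathbb E_sx^j\in\mathcal Z$, and take expectations. We have

$$\mathbb E\|z^{j+1}-u\|^2\ge w_{j+1}^2,\qquad\mathbb E\|z^j-u\|^2=w_j^2+\|\mathbb E_s(z^j-x^j)\|_2^2\le w_j^2+d_j^2 .$$

Since $\mathbb E\langle F(u),x^j-u\rangle=0$, monotonicity gives $\mathbb E\langle F(x^j),x^j-u\rangle\ge0$. Hence

$$w_{j+1}^2\le w_j^2+g_j^2+2\epsilon_jy_j .$$

The second claim of Lemma 2 gives $y_j\le w_{j+1}+g_j$.

Put $W=\max_{s<j\le t}w_{j+1}$, $\bar g=(\sum g_j^2)^{1/2}$ and $\bar\epsilon=\sum\epsilon_j$. Summation yields $W^2\le\bar g^2+2\bar\epsilon(W+\bar g)$, so $W\le\bar g+2\bar\epsilon$. Therefore $y_t\le2\bar g+2\bar\epsilon$. ∎

The form of (c) resembles the comparison estimates of Kobayashi [1975] for deterministic implicit schemes.

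### B.2 The bias term

Define $\mathcal B=\sum_{t=0}^{T-1}\rho^t\gamma\,|\mathbb E\langle e^t,x^t-z^*\rangle|$.

**Lemma 3.** *Let Assumption 2(b) hold and $h\le\frac1{16}$. For any estimator with $[g]\le\frac3{16}V$ and $\mathcal B\le\frac15V^2$,*

$$\rho^T\,\mathbb E\|z^T-z^*\|^2+\tfrac1{18}V^2\le\|z^0-z^*\|^2 .$$

*Proof.* By Lemma 2, $v_t\le d_t+g_{t-1}$. Hence $V\le[d]+\sqrt\rho\,[g]\le[d]+V/4$, that is, $[d]\ge\frac34V$.

Now take $u=z^*$ in Lemma 2. Use Assumption 2(b), the bound $2\|x^t-z^*\|^2\ge\|z^t-z^*\|^2-2\|x^t-z^t\|^2$, and $2\gamma\mu\le\frac18$. This gives

$$\mathbb E\|z^{t+1}-z^*\|^2\le(1-\gamma\mu)\,\mathbb E\|z^t-z^*\|^2-\tfrac78d_t^2+g_t^2+2\gamma|\mathbb E\langle e^t,x^t-z^*\rangle| .$$

Multiply by $\rho^{t+1}$ and sum, using $\rho(1-\gamma\mu)\le1$. The claim follows from $\frac78\cdot\frac9{16}-\frac9{256}-\frac25\ge\frac1{18}$. ∎

**Lemma 4.** *Let $\tau=\lceil1/p\rceil\le2/p$. Let $U_m$ be $\rho^{-m/2}$ times the weighted norm of the sequence $\|x^t-\mathbb E_{t-m}x^t\|_2$. Under Assumption 1, Algorithm 1 satisfies*

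$$\sqrt\tau\,[\epsilon]\le\frac{2\beta}pV,\qquad[g]\le3hV,\qquad\mathcal B\le\frac32[\epsilon]\sum_{k\ge0}2^{-k}U_{(k+1)\tau}.$$

*Proof.* Step 3 gives

$$e^t=\chi_t\big(e^{t-1}+(F_{S_t}-F)(x^t)-(F_{S_t}-F)(x^{t-1})\big).$$

This yields the usual PAGE relations (compare Molodtsov et al. [2025, Lemma 1]):

$$\mathbb E_{t-1}e^t=qe^{t-1},\qquad\epsilon_t^2\le q\epsilon_{t-1}^2+\beta^2v_t^2,\qquad g_t^2\le2h^2v_t^2+2p\epsilon_{t-1}^2 .$$

Since $1-q\rho\ge3p/4$, we get $[\epsilon]^2\le2\beta^2V^2/p$. Then $[g]^2\le(2h^2+4\rho\beta^2)V^2\le9h^2V^2$.

For the last claim we use the telescoping decomposition from mixingale theory [McLeish, 1975]. Put $e^s=0$ for $s<0$, so that $\mathbb E_se^t=q^{t-s}e^s$ for all $s\le t$. Write

$$e^t=\sum_{k\ge0}\Delta_k,\qquad\Delta_k=\mathbb E_{t-k\tau}e^t-\mathbb E_{t-(k+1)\tau}e^t .$$

Here $\|\Delta_k\|_2\le q^{k\tau}\|e^{t-k\tau}\|_2$ and $\mathbb E_{t-(k+1)\tau}\Delta_k=0$. Therefore

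$$\gamma|\mathbb E\langle e^t,x^t-z^*\rangle|\le\sum_kq^{k\tau}\epsilon_{t-k\tau}\,\|x^t-\mathbb E_{t-(k+1)\tau}x^t\|_2 .$$

Cauchy–Schwarz in $t$ gives $\mathcal B\le\rho^{\tau/2}[\epsilon]\sum_k(q\rho)^{k\tau}U_{(k+1)\tau}$. Finally, $\rho^{\tau/2}\le e^{1/4}\le\frac32$ and $(q\rho)^\tau\le e^{-3/4}\le\frac12$. ∎

### B.3 Convergence

By Lemmas 3 and 4, each of Theorems 1 and 2 reduces to the bound $\mathcal B\le V^2/5$. We apply Lemma 1 with $s=\max\{t-m,-1\}$.

*Proof of Theorem 1.* Lemma 1(c) and (Win) give $U_m\le2\sqrt m\,[g]+2m[\epsilon]$. The stepsize condition implies $\beta/p\le\frac1{32}$, so $\sqrt\tau\,[\epsilon]\le V/16$. Since $\sum_k(k+1)2^{-k}=4$,

$$\mathcal B\le12\big(\sqrt\tau\,[\epsilon][g]+\tau[\epsilon]^2\big)\le12\Big(\frac3{256}+\frac1{256}\Big)V^2\le\frac{V^2}5.\qquad∎$$

*Proof of Theorem 2.* Lemma 1(a),(b) and (Win) give $U_m\le m\min\{V,\ 2e^{2hm}[\epsilon]\}$. By Lemma 4 and $h\tau\le2K$,

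$$\mathcal B\le12V^2\sum_{k\ge0}(k+1)2^{-k}\min\big\{\Xi,\ \Xi^2p\,e^{4K(k+1)}\big\}.$$

Apply $\min\{X,Y\}\le X^{1-\theta}Y^\theta$ with $\theta=\min\{1,\frac1{32K}\}$. Since $\sum_k(k+1)2^{-k}e^{(k+1)/8}<6.25$,

$$\mathcal B\le75\,\Xi^{1+\theta}p^\theta\,V^2 .$$

If $K\le\frac1{32}$, the coefficient equals $75K^2/B<\frac15$. Otherwise $p^\theta=e^{-\varkappa/32}$, while (Exp) with $c_*\le\frac1{400}$ gives $\Xi^{1+\theta}\le e^{\varkappa/200}/400$. The coefficient is then at most $\frac{75}{400}<\frac15$. ∎

### B.4 Proof of Theorem 3

Let $h\ge1$, $F_i(z)=Lz$ and $z^0=1$. The estimator is exact. Since $\mathsf p_h(-1)=2-3h<0$, there is a characteristic root below $-1$. This mode is present, because $x^0/x^{-1}=1-h$ and $\mathsf p_h(1-h)=-h^2\ne0$. The method diverges, which settles the case $h\ge1$ of both Theorems 3 and 4.

Now let $13p\sqrt B\le h<1$, and take (7) with $z^0=1$. Then $p\le\theta\le\frac1{13}$. Assumption 1 holds because $|a|^2\le h^2/2$, and Assumption 2(a) holds with $\gamma\mu=\theta^2/2$.

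Let $\bar\sigma_t$ be the average of $\sigma_i$ over $S_t$. It has mean $0$ and variance $1/B$. The error $\eta^t=\gamma e^t$ has innovations

$$\iota^t:=\eta^t-q\eta^{t-1}=(\chi_t-q)\eta^{t-1}+\mathrm i\chi_t\tfrac h{\sqrt2}\bar\sigma_t(x^t-x^{t-1}).$$

They are martingale differences with $\mathbb E|\iota^t|^2\ge\frac{qh^2}{2B}v_t^2$. By (Rec), $x^t-x^{t-1}$ equals a deterministic term plus $\sum_{k=1}^tf_k\iota^{t-k}$, where

$$f(w)=\sum_{k\ge1}f_kw^k=-\frac{1-w}{(\mathsf s(w)+a)(1-qw)} .$$

Orthogonality gives

$$v_t^2\ge\sum_{k=1}^tc_kv_{t-k}^2,\qquad c_k=\frac{h^2}{8B}|f_k|^2,\qquad v_0>0. \tag{10}$$

We claim that $\sum c_k>1$, and may assume that this sum is finite. Put $y=\theta^2+\mathrm i\theta$ and $w_0=1-y$. Then

$$1-|w_0|^2=\theta^2-\theta^4,\qquad|1-qw_0|=|p+qy|\le2|y|,\qquad|\mathsf s(w_0)+a|=\Big|\frac{3\theta^2}2+\frac{y^3}{1-y^2}\Big|\le2\theta^2 .$$

By Cauchy–Schwarz, $\sum|f_k|^2\ge(1-|w_0|^2)|f(w_0)|^2\ge1/(17\theta^2)$. Hence $\sum c_k\ge169/136$.

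Choose $\vartheta\in(0,1)$ with $\sum c_k\vartheta^k\ge1$. By (10), the series $\Sigma=\sum\vartheta^tv_t^2$ satisfies $\Sigma\ge v_0^2+\Sigma$, so it is infinite. Thus $\limsup v_t^{2/t}>1$, and (Rec) transfers this growth to $z^t$. ∎

### B.5 Proof of Theorem 4

Consider instance (9). All parameters other than $N$ are fixed. Implied constants may depend on them, and $N$ is taken sufficiently large.

**Step 1: the assumptions hold.** Let $a_0=-\mathsf s(e^{-\mathrm ip})$ and $\varrho=|1-e^{-\mathrm ip}|\le p$. By (Circ), $|a_0|\le\varrho$ and $\operatorname{Re}a_0\ge-\varrho^2/2$. Since $a=a_0+\mathcal O(\nu)$, we have $|a|\le2p$ and $\|M\|\le3\alpha+\nu$.

On the cone $\|Y\|\le2r$, the map $(MY,-Q(Y)/r)$ has norm at most $\sqrt{20}\,\|M\|r$. Its Jacobian has norm at most $(1+4+4)\|M\|$, and $\|\nabla\psi\|\le\sqrt5/r$ almost everywhere. The product with $\psi$ is continuous and vanishes outside this cone, so it is $19\|M\|$-Lipschitz. Thus $\gamma F$ is $0.6h$-Lipschitz.

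The perturbation in (9) has mean zero and mean-square Lipschitz constant $\gamma\delta/\sqrt2$. Hence Assumption 1 holds. Assumption 2(b) holds by construction.

**Step 2: the linear regime.** Start from $y=0$. While the points $x^t$ stay in the cone $\mathcal K=\{\|Y\|\le r\}$, their parts $Y^t=(\xi^t,y^t)$ and the error $\gamma e^t=(0,\eta^tu,0)$ obey

$$\begin{aligned}\xi^{t+1}&=\xi^t-2a\xi^t+a\xi^{t-1},\\ \eta^t&=\chi_t\big(\eta^{t-1}+\tfrac h2\bar\sigma_t(\xi^t-\xi^{t-1})\big),\\ y^{t+1}&=y^t-2(Ay^t+\eta^tu)+(Ay^{t-1}+\eta^{t-1}u).\end{aligned} \tag{11}$$

The initial conditions are $\xi^0=(1-a)\xi^{-1}$, $y^0=y^{-1}=0$ and $\eta^{-1}=0$. We define $Y^t$ by (11) for all $t$, and check in Step 5 that the method stays in $\mathcal K$ on a suitable event.

The roots of $\mathsf p_a$ are $\lambda$ and $-a/\lambda$. The second has modulus at most $2p$, whereas $|\xi^0/\xi^{-1}|\ge1-2p$. We can therefore choose $\xi^{-1}=\mathcal O(1)$ so that $\xi^t=\lambda^t+\mathcal O(2^{-t})$.

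**Step 3: the mean power is positive.** Consider the last two lines of (11) for all $t\in\mathbb Z$, driven by $\xi^t=e^{\mathrm ipt}$. Let $(\hat\eta^t,\hat y^t)$ be the solution with bounded second moments. Its error has covariance

$$\mathbb E\,\hat\eta^j\overline{\hat\eta^k}=\mathcal Vq^{|j-k|},\qquad\mathcal V=\frac{qh^2\varrho^2}{4pB}\ge\frac{h^2\varrho^2}{8pB}.$$

The transfer function from $\hat\eta$ to $-\hat y$ is $H=(\mathsf sI+A)^{-1}u$. It is analytic on the closed unit disc, with entries

$$H_j=\frac{(2\alpha)^{j-1}}{(\mathsf s+\alpha)^j}\quad(j\le m),\qquad H_{m+1}=\frac1{\mathsf s+p}\Big(1+\Big(\frac{2\alpha}{\mathsf s+\alpha}\Big)^m\Big).$$

On the unit circle, (Circ) gives

$$\|\mathsf sH\|^2\le2\sum_{j=1}^m4^{j-1}+2(1+J)^2\le6J^2 .$$

At $w=q$ we have $0<\mathsf s(q)\le2p$. Since $m\le\frac32\ell$,

$$u^\top H(q)\ge\frac{Je^{-2pm/\alpha}}{3p}\ge\frac{J\zeta}{3p}.$$

The spectral measure of $\hat\eta$ is $\mathcal V\pi$, where $\pi$ is the Poisson measure of the point $q$. Use $AH=u-\mathsf sH$, the Poisson formula, (Circ) and (8):

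$$\mathbb E\langle A\hat y^t,\hat y^t\rangle=\mathcal V\int\big(\langle u,H\rangle-\operatorname{Re}\mathsf s\,\|H\|^2\big)\,d\pi\ge\mathcal V\Big(\frac{J\zeta}{3p}-3J^2\Big)\ge\frac{\mathcal V\zeta^2}{216p^2}\ge\frac{\varrho^2\,\Xi^2\zeta^2}{1728}.$$

Since $\zeta=e^{-300\varkappa}$, inequality (Exp) with $c_*\ge1300$ gives $\Xi\zeta\ge1300$. The right side thus exceeds $\varrho^2/2$, and

$$\hat Q_t:=\operatorname{Re}a_0+\langle A\hat y^t,\hat y^t\rangle\quad\text{has mean }P>0 .$$

The number $P$ does not depend on $N$.

**Step 4: good blocks.** Put $Q_t=Q(Y^t)$, $\tilde Q_t=e^{-2\nu t}Q_t$ and $X_t=\lambda^{-t}(\eta^{t-1},y^t,y^{t-1})$. Split time into blocks $I=\{t_0,\dots,t_0+N-1\}$, where $t_0$ is a multiple of $N$. Call a block *good* if

1. $\big|\sum_{t=t_0}^{t_1}(\tilde Q_t-P)\big|\le PN/200$ for all $t_1\in I$;
2. $\sum_{t\in I}e^{-4\nu t}\|Y^t\|^4\le N^{3/2}$;
3. $\|X_{t_0+N}\|\le N^{1/8}$.

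We claim that, conditionally on any history with $\|X_{t_0}\|\le N^{1/8}$, the block is good with probability at least $\frac12$.

By (11),

$$X_{t+1}=\lambda^{-1}\big(\mathcal A_tX_t+\mathcal C_t\,\lambda^{-t}(\xi^t-\xi^{t-1})\big),$$

where the pairs $(\mathcal A_t,\mathcal C_t)$ are i.i.d., bounded and independent of $N$. The matrix $\mathcal A_t$ is block triangular. Its diagonal blocks are $\chi_t$ and a fixed matrix of spectral radius less than $1$. Since $\|\chi_1\cdots\chi_k\|_4=q^{k/4}$, there is $\vartheta\in(\frac12,1)$ with $\|\mathcal A_k\cdots\mathcal A_1\|_4=\mathcal O(\vartheta^k)$.

Build the process of Step 3 from the actual draws at times $t\ge t_0$ and from independent auxiliary draws before $t_0$. Put $\hat X_t=e^{-\mathrm ipt}(\hat\eta^{t-1},\hat y^t,\hat y^{t-1})$. Then

$$\hat X_{t+1}=e^{-\mathrm ip}\big(\mathcal A_t\hat X_t+\mathcal C_t(1-e^{-\mathrm ip})\big).$$

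So $\hat X_t$ is a fixed function of a shifted i.i.d. sequence. It is stationary and ergodic, with a finite fourth moment. Subtracting the two recursions leaves a forcing term of size $\mathcal O(\nu+2^{-t})$ in $\|\cdot\|_4$, independent of the later matrices. Hence, conditionally on the history,

$$\|X_t-\hat X_t\|_4=\mathcal O\big(N^{1/8}\vartheta^{t-t_0}+1/N\big)\qquad(t\ge t_0).$$

Together with $a=a_0+\mathcal O(\nu)$ and Step 2, this gives

$$\mathbb E\sum_{t\in I}|\tilde Q_t-\hat Q_t|=\mathcal O(N^{1/4}),\qquad\mathbb E\sum_{t\in I}e^{-4\nu t}\|Y^t\|^4=\mathcal O(N),\qquad\|X_{t_0+N}\|_4=\mathcal O(1).$$

By Birkhoff's ergodic theorem, $\frac1N\max_{t_1\in I}|\sum_{t=t_0}^{t_1}(\hat Q_t-P)|\to0$ in probability. The law of this maximum depends neither on $t_0$ nor on the history. Markov's inequality now proves the claim for large $N$.

Since $X_0=0$, the first $k$ blocks are all good with probability at least $2^{-k}$.

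**Step 5: the reservoir grows.** Let $R_t$, $r_t$ and $\phi_t$ be the last coordinates of $z^t$, $x^t$ and $\gamma F(x^t)$. The estimator is exact in this coordinate, so

$$r_t=R_t-\phi_{t-1},\qquad R_{t+1}=R_t-\phi_t .$$

Take $R_0=\sqrt{PN}$. Define $\Psi_t=R_t^2-\phi_{t-1}^2$ and $W_t=e^{-2\nu t}\Psi_t$. Suppose the first $k$ blocks are good. We show by induction that, for $0\le t\le kN$,

$$x^{-1},\dots,x^{t-1}\in\mathcal K,\qquad|\phi_{t-1}|\le R_t/2,\qquad W_t\ge PN/8. \tag{12}$$

For $t=0$ this follows from $Y^{-1}=\mathcal O(1)$ and $\phi_{-1}=\mathcal O(N^{-1/2})$.

Assume (12) up to some $t<kN$. Then $x^t=(Y^t,r_t)$, with $R_t/2\le r_t\le3R_t/2$ and $R_t\ge e^{\nu t}\sqrt{PN/8}$. Condition 2 gives $\|Y^t\|\le N^{3/8}e^{\nu t}\le r_t$, so $x^t\in\mathcal K$. Consequently $\phi_t=\nu r_t-Q_t/r_t$. Since $|Q_t|\le\|Y^t\|^2$,

$$|\phi_t|\le\tfrac32\nu R_t+2|Q_t|/R_t=\mathcal O(N^{-1/4})R_t\le R_t/3 .$$

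This implies $|\phi_t|\le R_{t+1}/2$. Expanding $R_{t+1}^2$ and using $\frac34R_t^2\le\Psi_t\le R_t^2$,

$$\Psi_{t+1}=\Psi_t-2\phi_tr_t+(\phi_t-\phi_{t-1})^2-\phi_t^2\ge(1-7\nu)\Psi_t+2Q_t-8Q_t^2/\Psi_t .$$

Therefore

$$W_{t+1}\ge(1-9\nu)W_t+e^{-2\nu}\Big(2P+2(\tilde Q_t-P)-\frac{64\tilde Q_t^2}{PN}\Big).$$

Unroll this inequality to time $0$, with weights $(1-9\nu)^{t-j}$. The largest weights of the individual blocks sum to at most $3$. There are three contributions.

- The initial value and the terms $2P$ give at least $\min\{W_0,\frac29e^{-2\nu}PN\}\ge PN/5$.
- By Abel summation in each block and condition 1, the terms $2(\tilde Q_j-P)$ subtract at most $2\cdot2\cdot3\cdot PN/200$.
- By condition 2, the last terms subtract at most $192\sqrt N/P$.

Thus $W_{t+1}\ge0.14\,PN-192\sqrt N/P\ge PN/8$, which completes the induction. None of the requirements on $N$ depends on $k$.

Finally, take $k=\lfloor t/N\rfloor+1$. By Step 4 and (12),

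$$\mathbb E\|z^t\|^2\ge2^{-k}e^{2t/N}\,\frac{PN}8\ge\frac{PN}{16}\Big(\frac{e^2}2\Big)^{t/N}.\qquad∎$$

### B.6 The unbiased estimator and the complexity bounds

*Proof of Proposition 1.* Let $D^t=x^t-\omega^t=\chi_t(D^{t-1}+x^t-x^{t-1})$. Then

$$\|D^t\|_2\le\sqrt q\,\|D^{t-1}\|_2+v_t,\qquad\epsilon_t\le\beta\|D^t\|_2,\qquad g_t\le hv_t+\epsilon_t+\epsilon_{t-1}.$$

Since $1-\sqrt{q\rho}\ge3p/8$, we get $[\epsilon]\le\frac{8\beta}{3p}V$ and $[g]\le(h+6\beta/p)V\le\frac3{16}V$. Unbiasedness gives $\mathcal B=0$, so Lemma 3 applies.

For divergence, the case $h\ge1$ is unchanged. On instance (7), the errors $\eta^j=\mathrm i\frac h{\sqrt2}\bar\sigma_jD^j$ are martingale differences. At each iteration, reveal the coin first and the sample second. By (Rec) and the recursion for $D$, revealing $S_j$ changes the conditional mean of $D^t$, for $t>j$, by $qf_{t-j}\eta^j$. These changes are orthogonal, and $q^2\ge\frac14$. Hence (10) holds with $\|D^t\|_2$ in place of $v_t$. The argument of Appendix B.4 and the bound $\|D^t\|_2\le\sum_{j\le t}v_j$ finish the proof. ∎

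*Proof of Corollary 1.* Initialization costs $n$ calls, and an iteration costs $pn+2qb$ calls in expectation. By (5), $\mathcal O\big((\frac1{\gamma\mu}+\frac1p)\log\frac1\varepsilon\big)$ iterations suffice. Take $p=b/(2n)$, the largest stepsize allowed by Theorem 1 or 2, and respectively

$$b=1,\qquad b=\big\lceil(n\delta/L)^{2/3}\big\rceil,\qquad b=\big\lceil n^{3/4}(\delta/L)^{1/2}\big\rceil .$$

These choices give $\Gamma_{\rm mon}=L/(2n\delta)$, $\Gamma_{\rm mon}\ge\frac12$ and $\Gamma_{\rm qua}\ge2^{-3/2}$, which proves the three upper bounds. For class (b) with $b=1$ and $\delta=L$, use $\Gamma_{\rm qua}\ge p$.

For the lower bounds, validity forces $h<1$, so $\gamma\mu\le\frac12$. On the problem $F_i(z)=\mu z$ with $z^0=1$, induction gives $0\le x^t\le z^t$ and $z^{t+1}\ge(1-\gamma\mu)z^t$. The expected cost is therefore at least

$$\frac{pn+b}{4h}\cdot\frac L\mu\log\frac1\varepsilon .$$

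Clearly $(pn+b)/h\ge1$, which accounts for the term $L$ in $\mathcal L$. The other term follows from Theorems 3 and 4.

- For $b=1$, we have $h<13pL/\delta$, so $(pn+1)/h\ge n\delta/(13L)$.
- For class (a), $h<\min\{1,13p\sqrt B\}\le13p^{2/3}B^{1/3}$, while $pn+b\ge(pn)^{2/3}b^{1/3}$.
- For class (b), inequality (4) and $p\ell\le2p^{3/4}$ give $\min\{1,\Gamma_{\rm qua}\}\le3p^{3/4}B^{1/4}$. Hence $h<3900\,p^{3/4}B^{1/4}$, while $pn+b\ge(pn)^{3/4}b^{1/4}$.

Substituting $B=bL^2/\delta^2$ gives the stated bounds. ∎

*Proof of Remark 2.* Lemmas 1–4 remain valid for $\mu=0$, with $\rho=1$. They give $\sum_tv_t^2\le18\|z^0-z^*\|^2$. By (Rec), $\gamma\|F(x^t)\|_2\le v_{t+1}+g_t+\epsilon_t$, and $[g],[\epsilon]\le V$ under the stepsize of Theorem 1. Hence $\sum_t\gamma^2\,\mathbb E\|F(x^t)\|^2=\mathcal O(\|z^0-z^*\|^2)$. Take $b=\lceil n^{2/3}\rceil$, $p=b/(2n)$ and $\gamma=1/(64L)$. ∎
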